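# Exact Sample-Size Conditions for Pathwise Convergence of Simulated Annealing under Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing on a finite set when, at iteration $k$, the objective is estimated from a new sample of size $N_k$. Homem-de-Mello proved that the law of the iterates, given the samples, converges almost surely if the noise has three moments and $N_k=\Omega(k^{2+\delta})$. We determine exactly which monotone schedules guarantee such convergence for all noise with bounded $p$th moments, for every $p>1$. We assume a nonconstant objective, symmetric connected neighborhoods, selection probabilities with positive limits, temperatures $T_k\downarrow0$ with $\sum_k e^{-a/T_k}=\infty$ for some $a>0$, and bias $o(T_k)$. Concentration on the optimal set is then guaranteed if and only if Hajek's cooling condition holds and $\sum_k N_k^{1-p}<\infty$. For a fixed sampling distribution the last condition becomes $N_k=\Omega(k^{1/(p-1)})$. With three moments the critical exponent is therefore $1/2$ rather than $2$. We also characterize convergence to the noise-free limit distribution. If no two optimal points are neighbors, the sample-size condition is unchanged. If two are neighbors and the cooling is logarithmic, it acquires a factor $(\log k)^p$.

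**Keywords:** Stochastic optimization, simulated annealing, variable-sample methods, heavy tails, inhomogeneous Markov chains.

## 1 Introduction

In many optimization models the objective is available only through simulation. The usual formulation is

$$\min_{x\in X}\ \{g(x):=\mathbb E[G(x)]\},\tag{1.1}$$

where $G(x)$ is a random cost and, in this paper, $X$ is finite. A *variable-sample* method runs a search algorithm designed for exact values, but supplies it at iteration $k$ with the average $\hat g_k$ of a new sample of size $N_k$. The computational cost depends on how fast $N_k$ must grow. We study this question for simulated annealing (SA) when $G$ has only finitely many moments.

With exact values, SA is well understood. Mitra, Romeo and Sangiovanni-Vincentelli [18] proved strong ergodicity for temperatures $T_k=\Lambda/\log(k+k_0)$ with $\Lambda$ large. Hajek [13] showed that the iterates concentrate on the optimal set $X^*$ exactly when $\sum_k e^{-d^*/T_k}=\infty$, where $d^*$ is the largest depth of a non-global local minimum. Convergence to a particular distribution $\pi^*$ on $X^*$ is governed by a second constant $m^*\ge d^*$; see Holley and Stroock [15] and Chiang and Chow [5]. Tsitsiklis [21] treated more general chains with rare transitions.

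Most results for estimated values require light tails. Gelfand and Mitter [10] allowed normal errors with standard deviation $o(T_k)$. Gutjahr and Pflug [12] obtained the limit distribution for normal or more peaked errors, with sample sizes of order $k^{2+\delta}$. For bounded costs, Bouttier and Gavra [4] showed that any positive power of $k$ suffices when the cooling is slow enough, and they gave convergence rates. These results concern the law of the iterates averaged over the noise. Other work uses estimates that eventually become exact (Fox and Heine [7]) or stores past observations at each point (Prudius and Andradóttir [19], Shah [20]).

The work closest to ours is that of Homem-de-Mello [16, Theorem 3.1]. It needs only three moments, lets the sampling distribution vary, and is *pathwise*: for almost every realization $\omega$ of the samples, the conditional law of the iterates tends to $\pi^*$. It requires $N_k=\Omega(k^{2+\delta})$, the cooling constant of [18], and reversible selection distributions converging at rate $k^{-1-\delta}$. We know of no improvement of that theorem in its setting.

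We replace these sufficient conditions by necessary and sufficient ones. Fix $p>1$, a problem, and monotone schedules satisfying Assumptions B1 and B2 of section 3.1. Theorem 3.2 shows that each conclusion below holds pathwise, for every noise with bounded $p$th moments and bias $o(T_k)$, exactly under the conditions in its row.

| Conclusion | Cooling | Varying sampling distribution | Fixed sampling distribution |
|---|---|---|---|
| The mass of $X^*$ tends to 1 | $\sum e^{-d^*/T_k}=\infty$ | $\sum N_k^{1-p}<\infty$ | $N_k^{p-1}=\Omega(k)$ |
| The law tends to $\pi^*$ (no neighboring optima) | $\sum e^{-m^*/T_k}=\infty$ | $\sum N_k^{1-p}<\infty$ | $N_k^{p-1}=\Omega(k)$ |
| The law tends to $\pi^*$ (neighboring optima, $T_k=\Theta(1/\log k)$) | $\sum e^{-m^*/T_k}=\infty$ | $\sum N_k^{1-p}\log^pk<\infty$ | $N_k^{p-1}=\Omega(k\log^pk)$ |

Under the moment assumptions of [16], the sample-size exponent thus drops from $2$ to $1/2$, and it cannot drop further. Infinite variance is allowed, the cooling conditions are the noise-free ones, and the selection distributions need neither reversibility nor a rate of convergence.

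The proof in [16] makes the perturbations of the stationary distributions summable, which is the source of the exponent $2$. Near our thresholds the errors need not even be $o(T_k)$. We therefore bound the *number* of large errors, and we control their effect, together with that of the small ones, by a potential function.

Section 2 contains the estimates on sample averages. Section 3 analyzes SA along a fixed sample path and then proves the main theorem. Section 4 gives concluding remarks.

## 2 Variable-sample methods

Let $X=\{1,\dots,S\}$. Throughout, $\{N_k\}_{k\ge1}$ is a nondecreasing sequence of positive integers, $\{T_k\}$ is a positive nonincreasing sequence tending to zero, and $\beta_k=1/T_k$. We write $x_k=\Omega(y_k)$ if $\liminf x_k/y_k>0$, and $x_k=\Theta(y_k)$ if also $y_k=\Omega(x_k)$. The constant $C$ may change from line to line.

At iteration $k$ we draw i.i.d. random vectors $G_1^k,\dots,G_{N_k}^k\in\mathbb R^X$, independently of the other iterations. The coordinates of a vector may be dependent and have different laws. Let $\omega$ denote the collection of all samples and $\widetilde P$ its law. Put

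$$\hat g_k=\frac1{N_k}\sum_{i=1}^{N_k}G_i^k,\qquad \xi_k=\max_x|\hat g_k(x)-\mathbb E\hat g_k(x)|,\qquad e_k=\max_x|\hat g_k(x)-g(x)|.$$

Fix $p>1$. We consider two classes of sampling models.

**Assumption A1 (varying distribution):** $\sup_{k,x}\mathbb E|G_1^k(x)|^p<\infty$ and $\max_x|\mathbb EG_1^k(x)-g(x)|=o(T_k)$.

**Assumption A2 (fixed distribution):** The law of $G_1^k$ does not depend on $k$, has mean $g$, and has finite $p$th moments.

### 2.1 Consistency of estimators

We measure errors on one of two scales, $\tau_k\equiv1$ or $\tau_k=1/\log(k+1)$. With $a_k=N_k^{1-p}\tau_k^{-p}$, the relevant condition on the sample sizes is

$$\sum_k a_k<\infty\ \ \text{(under A1)},\qquad\qquad \sup_k\,ka_k<\infty\ \ \text{(under A2)}.\tag{2.1}$$

The results of this subsection belong to the theory of complete convergence; compare Asmussen and Kurtz [2] and Gut [11]. We give proofs because we need both scales and the dependence on the tolerance. The first is an inequality of Fuk–Nagaev type [9].

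**Lemma 2.1** *Let $\bar Y$ be the average of $N$ i.i.d. copies of a centered variable $Y$. For $1<q\le2$, $r\ge1$ and $t>0$, put $y=Nt/(4r)$ and $\zeta=Ny^{-q}\,\mathbb E|Y|^q$. Then*

$$\Pr(|\bar Y|>t)\le N\Pr(|Y|>y)+2\zeta^r.$$

**Proof:** We may assume $0<\zeta\le1$. Replace each summand $Y_i$ by $Y_i1\{|Y_i|\le y\}$. This changes the sum with probability at most $N\Pr(|Y|>y)$. The new sum has mean at most $\zeta y\le y$ in absolute value, and variance at most $v=\zeta y^2$. To exceed $Nt=4ry$ in absolute value, it must deviate from its mean by at least $z=2ry$.

For independent centered summands bounded by $b$ and of total variance at most $v$, Bennett's inequality [3] bounds the probability of such a deviation by $2(ev/(bz))^{z/b}$. With $b=2y$ this is at most $2\zeta^r$. ∎

**Proposition 2.1** *Suppose that A1 or A2 holds, together with the corresponding condition in (2.1). Then there are constants $C,\alpha$ such that*

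$$\sum_k\widetilde P(\xi_k>\varepsilon\tau_k)\le C\varepsilon^{-\alpha}\qquad(0<\varepsilon\le1).$$

**Proof:** It suffices to treat one coordinate $x$. In both cases $kN_k^{1-p}$ is bounded; under A1 this uses monotonicity of $N_k$. Apply Lemma 2.1 to $Y=G_1^k(x)-\mathbb EG_1^k(x)$, with $t=\varepsilon\tau_k$, $q=\min(p,2)$ and $r=2(p-1)/(q-1)$. The second term of the bound is at most $C\varepsilon^{-qr}k^{-2}\tau_k^{-qr}$, which is summable.

Under A1, Markov's inequality bounds the first term by $C\varepsilon^{-p}a_k$. Under A2, define

$$\psi(z)=\sum_{k:\,N_k\tau_k\le z}N_k.\tag{2.2}$$

The sum is finite because $N_k\tau_k\to\infty$. If $k$ is its last index, then $\psi(z)\le kN_k=ka_k(N_k\tau_k)^p\le Cz^p$. Hence the first terms add up to at most $\mathbb E\psi(4r|Y|/\varepsilon)\le C\varepsilon^{-p}$. ∎

**Proposition 2.2** *Let $M>0$, and suppose that the first condition in (2.1) fails. Then there are symmetric real laws with uniformly bounded $p$th moments such that the averages $\bar Y_k$ of independent samples, of size $N_k$ from the $k$th law, satisfy $\bar Y_k>M\tau_k$ infinitely often, almost surely. If the second condition fails, the law can be taken independent of $k$.*

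**Proof:** For symmetric i.i.d. variables, the inequality $\Pr(|\sum_i Y_i|>z)\ge\frac12\Pr(\max_i|Y_i|>z)$ of [6, Section V.5] gives

$$\Pr\Big(\sum_{i=1}^NY_i>z\Big)\ge\tfrac18\min\{1,\,N\Pr(|Y_1|>z)\}.\tag{2.3}$$

By the second Borel–Cantelli lemma, it is enough to find symmetric variables $Y^k$ with

$$\sum_kN_k\Pr(|Y^k|>MN_k\tau_k)=\infty.\tag{2.4}$$

Suppose that $\sum a_k=\infty$. Let $|Y^k|=2MN_k\tau_k$ with probability $\min\{1,(N_k\tau_k)^{-p}\}$, and let $Y^k=0$ otherwise. Then $\mathbb E|Y^k|^p\le(2M)^p$, and the terms of (2.4) are $\min(N_k,a_k)$. Their sum diverges.

Suppose now that $ka_k$ is unbounded. We claim that $\sup_{z\ge1}\psi(z)/z^p=\infty$. Otherwise only finitely many $N_k\tau_k$ are at most $1$, so $\psi(z)\le Cz^p$ for all $z>0$. For $k/2\le j\le k$ we have $\tau_j\le2\tau_k$. The number of these $j$ with $2^{-i-1}N_k<N_j\le2^{-i}N_k$ is therefore at most

$$\frac{\psi(2^{1-i}N_k\tau_k)}{2^{-i-1}N_k}\le\frac{C\,2^{-i(p-1)}}{a_k}.$$

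Summing over $i\ge0$ gives $k/2\le C/a_k$, a contradiction.

Choose $z_l\ge1$ with $\psi(z_l)\ge2^lz_l^p$ for $l\ge1$. Give $|Y|$ mass $2^{-l}z_l^{-p}$ at $2Mz_l$ for each $l$, and put the remaining mass at zero. Then $\mathbb E|Y|^p=(2M)^p$, and the series (2.4) is at least $\sum_l2^{-l}z_l^{-p}\psi(z_l)=\infty$. ∎

### 2.2 Sample-path bounds

We now isolate the property of $\omega$ that the analysis of SA will use.

**Definition:** A set $E$ of iterations is *thin* if $\sum_{k\in E}e^{-a\beta_k}<\infty$ for every $a>0$. A sample path is *regular* if $e_k\to0$ and the set $\{k:e_k>\varepsilon T_k\}$ is thin for every $\varepsilon>0$.

**Theorem 2.1** *Suppose that the bias is $o(T_k)$. Suppose also that $\Sigma(t):=\sum_k\widetilde P(\xi_k>t)$ is finite for all $t>0$ and satisfies $\Sigma(t)\le e^{o(1/t)}$ as $t\downarrow0$. Then almost every sample path is regular. In particular, this holds under A1 or A2 when (2.1) holds with $\tau_k\equiv1$.*

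**Proof:** The Borel–Cantelli lemma gives $\xi_k\to0$ almost surely. Grouping the iterations according to $n=\lceil\beta_k\rceil$, we get

$$\mathbb E\sum_ke^{-a\beta_k}1\{\xi_k>\varepsilon T_k\}\le\sum_{n\ge1}e^{-a(n-1)}\,\Sigma(\varepsilon/n)<\infty.$$

Apply this to all positive rational $a,\varepsilon$, and use $e_k\le\xi_k+o(T_k)$. The last assertion follows from Proposition 2.1. ∎

## 3 Simulated annealing

### 3.1 Description of the algorithm

Each point $i$ has a set of neighbors $V(i)\subset X\setminus\{i\}$. At iteration $k$ the algorithm is at a point $Z_k=i$ and selects $j\in V(i)\cup\{i\}$ with probability $R_{ij}(k)$. It moves to $j$ with probability $\exp(-\beta_k[\hat g_k(j)-\hat g_k(i)]^+)$, and otherwise stays at $i$. Given $\omega$, the iterates form a Markov chain with law $P_\omega$ and transition probabilities

$$P_{ij}(k)=R_{ij}(k)\exp\big(-\beta_k[\hat g_k(j)-\hat g_k(i)]^+\big),\qquad j\ne i.\tag{3.1}$$

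The following assumptions are in force throughout this section.

**Assumption B1:** The function $g$ is not constant. The neighborhoods are symmetric and define a connected graph. The matrices $R(k)$ converge to a matrix $R$ with $\varrho:=\min_i\min_{j\in V(i)}R_{ij}>0$.

**Assumption B2:** $\sum_ke^{-a/T_k}=\infty$ for some $a>0$.

We normalize $\min g=0$, so that $X^*=\{g=0\}$. Let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest value of $g$ on the path, endpoints included. Define

$$d^*=\max_{x\in X}\min_{y\in X^*}[H(x,y)-g(x)],\qquad m^*=\max_{x\in X}\max_{y\in X^*}[H(x,y)-g(x)].$$

These constants coincide when the optimum is unique. When $d^*>0$, Hajek's condition implies B2. We say that a limit holds *from every start* if it holds for every initial iteration and initial point.

### 3.2 Convergence of the algorithm

We shall compare (3.1) with noise-free chains for several objectives. Given $u:X\to[0,\infty)$ with $\min u=0$, let $Q(k)$ be the stochastic matrix with

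$$Q_{ij}(k)=R_{ij}\,e^{-\beta_k[u_j-u_i]^+},\qquad j\ne i,$$

and let $\pi(k)$ be its stationary distribution. A *plateau* of $u$ is a connected component of $\{u=0\}$. We write $\pi f=\sum_i\pi_if(i)$, and $\|\cdot\|$ is the $\ell^1$ norm. The first lemma is of a standard type; compare [1, 18].

**Lemma 3.1** *We have $C^{-1}\le\pi_i(k)e^{\beta_ku_i}\le C$ and $\sum_k\|\pi(k+1)-\pi(k)\|<\infty$.*

**Proof:** By the Markov chain tree formula [8, Chapter 6, Lemma 3.1], $\pi_i(k)$ is proportional to $\sum_{\mathcal T}\prod_{(x,y)\in\mathcal T}Q_{xy}(k)$, where the spanning trees $\mathcal T$ are oriented toward $i$. Let $R(\mathcal T,i)$ be the corresponding product of entries of $R$. Put $\ell(\mathcal T)=\sum_{\{x,y\}\in\mathcal T}\max(u_x,u_y)$, which does not depend on the orientation.

We have $[u_y-u_x]^+=\max(u_x,u_y)-u_x$, and each $x\ne i$ is the tail of exactly one edge. Therefore $\pi_i(k)=\phi_i(\beta_k)/\sum_j\phi_j(\beta_k)$, where

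$$\phi_i(\beta)=e^{-\beta u_i}\sum_{\mathcal T}R(\mathcal T,i)\,e^{-\beta(\ell(\mathcal T)-\min\ell)}.$$

The sum over $\mathcal T$ and the denominator $\sum_j\phi_j$ stay between positive constants, and each $\phi_i$ is nonincreasing. Both assertions follow. ∎

In particular, for neighbors $i,j$,

$$C^{-1}\le\pi_i(k)Q_{ij}(k)\,e^{\beta_k\max(u_i,u_j)}\le C.\tag{3.2}$$

We define $\pi^*=\lim_k\pi(k)$ for $u=g$. Its support is $X^*$. If $R$ is reversible with respect to $w$, then $\pi_i(k)$ is proportional to $w_ie^{-\beta_kg(i)}$. In that case $\pi_i^*=w_i/\sum_{j\in X^*}w_j$ on $X^*$, which is the limit in [16].

For $h:X\to[0,1]$, define a *flow* and a *potential* by

$$F_k(h)=\sum_{i,j}\pi_i(k)Q_{ij}(k)\,|h(j)-h(i)|,\qquad \Phi_k(h)=\sum_{A\subset X}\ \min_{0\le t\le1}\pi(k)\big(t1_A+[h-t]^+\big).$$

The terms of $\Phi_k$ are values of the concave curve used by Lovász and Simonovits [17] to study mixing. Bounding a total flow by sums of sorted values is an idea that Hendrickx and Tsitsiklis [14] used for consensus systems. Directly from the definition, $0\le\Phi_k\le2^S$ and

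$$\Phi_k(h)-\Phi_k(h')\le2^S\pi(k)[h-h']^+,\qquad |\Phi_{k+1}(h)-\Phi_k(h)|\le2^S\|\pi(k+1)-\pi(k)\|.\tag{3.3}$$

**Lemma 3.2** *If $u$ is not constant, there is $\gamma>0$ such that, for all large $k$ and all $h:X\to[0,1]$,*

$$\Phi_k(Q(k)h)\le\Phi_k(h)-\gamma F_k(h).$$

**Proof:** We omit $k$. Let $D=\max_i\pi_i\sum_jQ_{ij}|h(j)-Qh(i)|$. Since $\pi Q=\pi$, for every $t$ we have

$$\pi[h-t]^+-\pi[Qh-t]^+=\sum_l\pi_l\Big(Q[h-t]^+(l)-[Qh(l)-t]^+\Big).\tag{3.4}$$

Each summand is nonnegative by Jensen's inequality. So no term of $\Phi$ increases when $h$ is replaced by $Qh$.

Let $i$ attain $D$, and take $t=Qh(i)$ and $A=\{h>t\}$. For every $t'$ we have $t'1_A+[h-t']^+\ge h1_A$, with equality at $t'=t$. Thus $t$ is a minimizer in the $A$-term of $\Phi(h)$, and this term decreases by at least (3.4). The summand $l=i$ in (3.4) equals $D/2$. Hence $\Phi(h)-\Phi(Qh)\ge D/2$.

It remains to show that $F(h)\le CD$. Put $z_i=\pi_i|h(i)-Qh(i)|$. Since

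$$\pi_iQ_{ij}|h(j)-h(i)|\le D+z_i,$$

it suffices to prove $z_i\le CD$ for every $i$. If $i$ has a neighbor with a larger value of $u$, then $Q_{ii}\ge\varrho/2$ for large $k$, and so $z_i\le2D/\varrho$. If $j\in V(i)$ and $u_j\le u_i$, then $Q_{ij}\ge\varrho$, and (3.2) gives

$$\varrho z_i\le D+\pi_iQ_{ij}|h(j)-h(i)|\le D+C\pi_jQ_{ji}|h(j)-h(i)|\le D+C(D+z_j).$$

The graph is connected and $u$ is not constant. So from every point, some path along which $u$ does not increase leads to a point with a higher neighbor. Induction along this path finishes the proof. ∎

Now fix a regular sample path $\omega$; constants may depend on it. Since $e_k\to0$, there is $c>0$ such that, for large $k$,

$$P_{ij}(k)\le\delta_k:=e^{-c\beta_k}\qquad\text{whenever }g(j)>g(i).\tag{3.5}$$

By B2 we may decrease $c$ so that $\sum_k\delta_k=\infty$.

Call a pair $(u,W)$, with $u$ as above and $W\subset X$, *admissible* if

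$$[u_j-u_i]^+=[g(j)-g(i)]^+\qquad\text{for all }i\notin W,\ j\in V(i).$$

If $W$ is empty, this forces $u=g$. For $i\notin W$ and $j\in V(i)$ we have

$$|\log(P_{ij}(k)/Q_{ij}(k))|\le2\beta_ke_k+o(1).$$

By regularity, for each $\varepsilon>0$ there is thus a thin set $E_\varepsilon$ such that

$$|P_{ij}(k)-Q_{ij}(k)|\le\varepsilon Q_{ij}(k)\qquad(k\notin E_\varepsilon,\ i\notin W,\ j\ne i).\tag{3.6}$$

**Definition:** For an admissible pair, a *solution on $[s,n]$*, with $n\le\infty$, is a sequence of functions $h_k:X\to[0,1]$ that vanish on $W$ and satisfy $h_k=P(k)h_{k+1}$ outside $W$ for $s\le k<n$. If $n$ is finite, we also require $h_n$ to be constant on each plateau.

At an iteration in $E_\varepsilon$, the transition probabilities within a plateau can be far from their noise-free values. The next lemma shows that solutions are nearly insensitive to this.

**Lemma 3.3** *For each admissible pair there are $b,C>0$ and $k_1$ such that every solution and every plateau $K$ satisfy*

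$$\theta_k:=\max_Kh_k-\min_Kh_k\le Ce^{-b\beta_k}\qquad(k\ge k_1).$$

**Proof:** Stop the chain when it enters $W$, so that $h_l(Z_l)$ is a martingale. By (3.5), the stopped chain leaves $K$ at step $l$ with probability at most $S\delta_l$. Hence

$$\theta_l\le\theta_{l+1}+2S\delta_l.\tag{3.7}$$

Choose a target in $K$ as follows. If $K$ meets $W$, take $K\cap W$. Otherwise $K\ne X$, and we take one point of $K$ that has a neighbor outside $K$. Each $h_l$ is constant on the target.

Let $E=E_{\varrho/4}$. At a late step outside $E$, each move to a neighbor in $K$ from a point of $K\setminus W$ has probability at least $\varrho/4$, by (3.6). The same bound holds for remaining at the target. In $S$ consecutive such steps, the stopped chain therefore goes from any point of $K$ to the target, without leaving $K$, with probability at least $\kappa=(\varrho/4)^S$. Consequently,

$$\theta_l\le(1-\kappa)\theta_{l+S}+2S\sum_{j=l}^{l+S-1}\delta_j\qquad\text{if }[l,l+S)\cap E=\emptyset.\tag{3.8}$$

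Let $L=S\lceil\beta_k\rceil$, and let $t\le\infty$ be the first index $t\ge k$ with $[t,t+L)\cap E=\emptyset$. Every $l\in[k,t+L)$ lies at most $L$ steps after some element of $\{k\}\cup(E\cap[k,\infty))$. Since $\delta_l$ is nonincreasing and $E$ is thin,

$$\sum_{k\le l<t+L}\delta_l\le(L+1)\Big(\delta_k+\delta_k^{1/2}\sum_{j\in E}\delta_j^{1/2}\Big)\le C\beta_k\delta_k^{1/2}.$$

As $\sum_l\delta_l=\infty$, this also shows that $t$ is finite.

If $n\le t+L$, iterate (3.7) up to $n$, where $\theta_n=0$. Otherwise iterate (3.7) up to $t$, and then apply (3.8) $\lceil\beta_k\rceil$ times. In both cases $\theta_k\le(1-\kappa)^{\beta_k}+C\beta_k\delta_k^{1/2}$. ∎

For a solution, put

$$\Delta_k=\sum_{i\notin W}\pi_i(k)\,\big|(P(k)-Q(k))h_{k+1}(i)\big|.$$

The central estimate says that these terms are summable, even though the estimation errors need not be.

**Proposition 3.1** *Let $(u,W)$ be admissible with $u$ not constant. There are $C_0$ and $\eta_s\to0$ such that, for all large $s$, every solution on $[s,n]$ satisfies*

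$$\sum_{s\le k<n}F_k(h_{k+1})\le C_0,\qquad\sum_{s\le k<n}\Delta_k\le\eta_s.\tag{3.9}$$

*If $n$ is finite, then also*

$$|\pi(s)h_s-\pi(n)h_n|\le\eta_s+\sum_{s\le k<n}\pi(k)1_W.\tag{3.10}$$

**Proof:** Write $F_k=F_k(h_{k+1})$. We have

$$(P-Q)h(i)=\sum_{j\ne i}(P_{ij}-Q_{ij})(h(j)-h(i)),$$

so (3.6) gives $\Delta_k\le\varepsilon F_k$ for $k\notin E_\varepsilon$.

For all large $k$ we also have $\Delta_k\le Ce^{-b'\beta_k}$ for some $b'>0$. To see this, consider the contribution of a pair of neighbors $i\notin W$ and $j$. If $u_i>0$, use Lemma 3.1. If $u_i=0<u_j$, use (3.5) and the definition of $Q$. If $u_i=u_j=0$, use Lemma 3.3.

Since $E_\varepsilon$ is thin, it follows that

$$\sum\Delta_k\le\varepsilon\sum F_k+o(1).\tag{3.11}$$

Here the sums run over any finite range $s\le k<n'$ with $n'\le n$. For fixed $\varepsilon$, the term $o(1)$ tends to zero as $s\to\infty$, uniformly over solutions and $n'$.

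Because $h_k$ vanishes on $W$, we have $\pi(k)[h_k-Q(k)h_{k+1}]^+\le\Delta_k$. Lemma 3.2 and (3.3) now give

$$\gamma F_k\le\Phi_{k+1}(h_{k+1})-\Phi_k(h_k)+2^S\big(\Delta_k+\|\pi(k+1)-\pi(k)\|\big).$$

Sum over $k$, and use Lemma 3.1 and (3.11) with $\varepsilon=\gamma2^{-S-1}$. The result is $\frac\gamma2\sum F_k\le2^S+o(1)$, which is the first bound in (3.9). Substituting it in (3.11), with $\varepsilon$ arbitrary, gives the second.

Finally, stationarity gives $|\pi(k)h_k-\pi(k)h_{k+1}|\le\Delta_k+\pi(k)1_W$. Summing, and adding $\sum_{k\ge s}\|\pi(k+1)-\pi(k)\|$ to $\eta_s$, proves (3.10). ∎

**Corollary 3.1** *In the setting of Proposition 3.1, let $(h_k)$ be a solution on $[1,\infty)$. Then $h_k(x)$ converges whenever $u_x=0$. If two such points are joined by a path on which $u\le d$, and $\sum_ke^{-d\beta_k}=\infty$, then their limits agree.*

**Proof:** We have $\pi_x(k)|h_k(x)-h_{k+1}(x)|\le\Delta_k+F_k(h_{k+1})$, and $\pi_x(k)$ is bounded below. So (3.9) gives convergence. For points $x,y$ joined as stated, (3.2) and (3.9) give $\sum_ke^{-d\beta_k}|h_{k+1}(x)-h_{k+1}(y)|<\infty$. This is impossible if the limits differ. ∎

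We can now describe the algorithm along any regular sample path.

**Theorem 3.1** *Suppose that B1 and B2 hold and that $\omega$ is regular.*

*(a) $P_\omega(Z_k\in X^*)\to1$ from every start if and only if $\sum_ke^{-d^*/T_k}=\infty$.*

*(b) $P_\omega(Z_k\in K)\to\pi^*(K)$ for every connected component $K$ of $X^*$, from every start, if and only if $\sum_ke^{-m^*/T_k}=\infty$.*

*(c) $P_\omega(Z_k=i)\to\pi_i^*$ for all $i$, from every start, if and only if $\sum_ke^{-m^*/T_k}=\infty$ and*

$$\hat g_k(i)-\hat g_k(j)=o(T_k)\qquad\text{for all neighbors }i,j\in X^*.\tag{3.12}$$

**Proof:** *Sufficiency in (a).* We first show that $X^*$ is visited infinitely often. Fix $x\notin X^*$. The pair $u=[g-g(x)]^+$, $W=\{g<g(x)\}$ is admissible. Let $A_k$ be the event that the chain avoids $W$ at all times from $k$ on. Then $h_k(i)=P_\omega(A_k\mid Z_k=i)$ is a solution on $[1,\infty)$.

We have $h_k(x)\to0$. If $u\equiv0$, this follows from Lemma 3.3. Otherwise it follows from Corollary 3.1, because a path with $u\le d^*$ joins $x$ to $X^*\subset W$.

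For $k\ge m$, the value $h_k(Z_k)$ is at least the conditional probability of $A_m$ given the past up to time $k$. By Lévy's zero-one law, $h_k(Z_k)\to1$ almost surely on $A_m$. So, almost surely, if $x$ is visited infinitely often, then so is some strictly better point. Since $X$ is finite, $X^*$ is visited infinitely often.

Now take the pair $(g,\emptyset)$ and the solution with $h_n=1_{X\setminus X^*}$. By (3.10) and Lemma 3.1,

$$\max_{x\in X^*}\ \sup_{n\ge s}P_\omega(Z_n\notin X^*\mid Z_s=x)\longrightarrow0\qquad(s\to\infty).$$

The Markov property at the first visit to $X^*$ after a large time gives the assertion.

*Sufficiency in (b).* Since $m^*\ge d^*$, the conclusion of (a) holds. For the pair $(g,\emptyset)$, consider the solutions $h_k^n(i)=P_\omega(Z_n\in K\mid Z_k=i)$. Every sequence $n\to\infty$ has a subsequence along which they converge, for all $k$ and $i$, to a solution $(h_k)$ on $[1,\infty)$.

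By Corollary 3.1, $h_k(x)$ has the same limit $\lambda$ for all $x\in X^*$. Letting $l\to\infty$ in $h_k(i)=\mathbb E_\omega[h_l(Z_l)\mid Z_k=i]$ and using (a), we find $h_k\equiv\lambda$. By (3.10), $|\lambda-\pi^*(K)|\le\eta_s$ for all large $s$. Thus every subsequential limit equals $\pi^*(K)$.

*Necessity in (a) and (b).* Let $d$ be $d^*$ or $m^*$, and suppose that $\sum_ke^{-d\beta_k}<\infty$. Then $d>0$. With $H(z,B)=\min_{y\in B}H(z,y)$, we can write

$$d=\max_z\,[H(z,B)-g(z)],$$

where $B=X^*$ in case (a) and $B$ consists of one suitable optimal point in case (b). Let $x$ attain this maximum, and put $\Gamma=\{z:H(x,z)<g(x)+d\}$.

The set $\Gamma$ contains $x$ and is disjoint from every component of $X^*$ that meets $B$. Each $z\in\Gamma$ has $H(z,B)\ge g(x)+d$, so $g(z)\ge g(x)$ by maximality. Each point outside $\Gamma$ with a neighbor in $\Gamma$ has $g\ge g(x)+d$. We therefore obtain an admissible pair by setting

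$$W=X\setminus\Gamma,\qquad u=g-g(x)\ \text{ on }\Gamma,\qquad u=\max\{g-g(x),d\}\ \text{ on }W.$$

Let $h_k(i)$ be the probability of staying in $\Gamma$ throughout $[k,n]$, given $Z_k=i$. This is a solution, and $\pi(k)1_W\le Ce^{-d\beta_k}$. By (3.10),

$$1-h_s(x)\le C\Big(\eta_s+\sum_{k\ge s}e^{-d\beta_k}\Big)$$

uniformly in $n$. Started at $x$ at a late time, the chain thus stays in $\Gamma$ forever with probability arbitrarily close to one. The respective limit fails.

*Part (c).* By (b), we may assume that the series diverges. Let $\mu(k)$ be the law of $Z_k$, and let $Q^\infty=\lim_kQ(k)$ for $u=g$. Then $\pi^*Q^\infty=\pi^*$. Each component $K$ of $X^*$ is a closed irreducible class of $Q^\infty$. It is aperiodic because some point of $K$ has a higher neighbor.

If (3.12) holds, the rows of $P(k)$ indexed by $X^*$ converge to those of $Q^\infty$. By (a), $\mu(k+L)-\mu(k)(Q^\infty)^L\to0$ for each $L$. Letting first $k$ and then $L$ tend to infinity, and using (b), gives $\mu(k)\to\pi^*$.

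Conversely, $\mu(k)\to\pi^*$ implies $\pi^*(Q^\infty-P(k))\to0$. Let $i,j\in K$ be neighbors with $\hat g_k(i)>\hat g_k(j)$, and let $A=\{x\in K:\hat g_k(x)\ge\hat g_k(i)\}$. Moves from $A$ to $K\setminus A$ are always accepted, and moves out of $K$ have probability $o(1)$. Hence

$$\pi^*(Q^\infty-P(k))1_A=\sum_{y\in K\setminus A}\ \sum_{x\in A}\pi_y^*R_{yx}\Big(1-e^{-\beta_k(\hat g_k(x)-\hat g_k(y))}\Big)+o(1).$$

All summands are nonnegative, so the one with $(y,x)=(j,i)$ tends to zero. This proves (3.12). ∎

We come to the main result. Choose one of the assumptions A1 and A2, and read (2.1) accordingly. Call a limit *guaranteed* if, for every sampling model satisfying the chosen assumption, it holds from every start for $\widetilde P$-almost all $\omega$.

**Theorem 3.2** *Let $p>1$, let $\{N_k\}$ be nondecreasing, let $T_k\downarrow0$, and suppose that B1 and B2 hold.*

*(a) The limit $P_\omega(Z_k\in X^*)\to1$ is guaranteed if and only if $\sum_ke^{-d^*/T_k}=\infty$ and*

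$$\sum_kN_k^{1-p}<\infty\ \ \text{(under A1)},\qquad N_k^{p-1}=\Omega(k)\ \ \text{(under A2)}.\tag{3.13}$$

*(b) Suppose that no two optimal points are neighbors. The limit $P_\omega(Z_k=\cdot)\to\pi^*$ is guaranteed if and only if $\sum_ke^{-m^*/T_k}=\infty$ and (3.13) holds.*

*(c) Suppose that two optimal points are neighbors and that $T_k=\Theta(1/\log k)$. The limit $P_\omega(Z_k=\cdot)\to\pi^*$ is guaranteed if and only if $\sum_ke^{-m^*/T_k}=\infty$ and*

$$\sum_kN_k^{1-p}(\log k)^p<\infty\ \ \text{(under A1)},\qquad N_k^{p-1}=\Omega\big(k(\log k)^p\big)\ \ \text{(under A2)}.\tag{3.14}$$

**Proof:** Conditions (3.13) and (3.14) are (2.1) on the two scales, and the second implies the first. Under (3.13), almost every path is regular by Theorem 2.1. Condition (3.12) is vacuous in case (b). In case (c) it follows from (3.14), Proposition 2.1 and the Borel–Cantelli lemma, since the bias is $o(T_k)$. Theorem 3.1 now gives sufficiency in all three cases.

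The noise-free model satisfies both A1 and A2, so the cooling conditions are necessary by Theorem 3.1.

Suppose that (3.13) fails. Take samples $Y_i^k$ from Proposition 2.2, with $\tau_k\equiv1$ and $M=\max g$, and set

$$G_i^k(x)=g(x)+Y_i^k\,1_{X^*}(x).$$

This model satisfies the chosen assumption. Moves within $X^*$ are always accepted. Almost surely there are infinitely many iterations at which every move out of $X^*$ is accepted too. Let $k$ be a large one.

From a point of $X^*$ at time $k-S$, the chain may select the steps of a shortest path out of $X^*$, repeating the last selection until it is accepted. Acceptance occurs by iteration $k$. Therefore

$$\sum_{l=k-S}^{k+1}P_\omega(Z_l\notin X^*)\ge(\varrho/2)^{S+1}$$

for infinitely many $k$, and none of the three limits holds.

Finally, suppose in case (c) that (3.13) holds and (3.14) fails. Take the noise of Proposition 2.2 with $\tau_k=1/\log(k+1)$, and add it at just one of two neighboring optimal points. Almost every path is regular by Theorem 2.1, and almost every path violates (3.12). By Theorem 3.1(c), the limit is not guaranteed. ∎

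We close this section with three remarks.

First, we compare with [16, Theorem 3.1]. Its moment and bias assumptions imply A1 with $p=3$. It takes $T_k=\Lambda/\log(k+k_0)$ with $\Lambda\ge rL$, where some point is within $r$ steps of all others and $L$ bounds the change of $g$ along an edge. Paths through that point show that $m^*\le rL$. Under B1, Theorem 3.2 gives the same conclusion as soon as $\Lambda\ge m^*$ and $N_k=\Omega(k^{1/2}(\log k)^{2+\delta})$ for some $\delta>0$. With a fixed distribution and a unique optimum, $N_k=\lceil\sqrt k\,\rceil$ suffices. The first $n$ iterations then use $O(n^{3/2})$ observations, instead of more than order $n^3$.

Second, under A1 the exponent $1/(p-1)$ cannot be lowered for all problems even if we average over the samples. Take the path graph on $\{1,2,3\}$ with uniform selection, $g=(0,\Lambda+1,1)$ and $T_k=\Lambda/\log(k+1)$. Then $d^*=m^*=\Lambda$, so the cooling conditions hold. At point 1 add the first noise constructed in Proposition 2.2, with $\tau_k\equiv1$ and $M=\Lambda+1$; that construction makes sense for any $\{N_k\}$.

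By (2.3), the unconditional chain moves from 1 to 2 with probability at least $N_k^{1-p}/8$. It moves from 2 to 3 with probability $1/2$, and leaves 3 with probability $1/(k+1)$. Splitting according to the last entrance into 3 gives

$$\Pr(Z_{2n+2}=3)\ge\frac{N_{2n}^{1-p}}{32}\sum_{k=n}^{2n}\Pr(Z_k=1).$$

So $\Pr(Z_k=1)\to1$ forces $N_k/k^{1/(p-1)}\to\infty$.

Third, Theorem 3.1 also applies to light tails. Suppose that the noise is uniformly sub-Gaussian, the bias is $o(T_k)$, and $N_k/(\log k)^3\to\infty$. Then $\widetilde P(\xi_k>t)\le2Se^{-c_1N_kt^2}$ for some $c_1>0$. For any $\alpha>0$ we eventually have $N_k\ge\alpha(\log k)^3$, and the bound is then $O(k^{-2})$ once $(\log k)^2\ge2/(c_1\alpha t^2)$. Thus $\Sigma(t)\le e^{o(1/t)}$, and almost every path is regular. If $T_k=\Theta(1/\log k)$, the same bound gives (3.12). With the cooling condition of Theorem 3.1(c), polylogarithmic samples therefore yield pathwise convergence to $\pi^*$. This includes the bounded costs considered in [4].

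## 4 Conclusions

For a fixed finite problem satisfying B1, and monotone schedules satisfying B2, we have characterized when variable-sample SA concentrates pathwise on the optimal set for all noise with $p>1$ moments and bias $o(T_k)$. The requirements separate: the temperatures must satisfy the noise-free condition, and the sample sizes must be large enough to guarantee strong consistency of the estimators. The same holds for the limit distribution, unless two optimal points are neighbors. In that case the extra requirement is (3.12), which we converted into an exact sample-size condition for logarithmic cooling.

Our necessity statements for sample sizes concern whole moment classes, and a particular distribution may need fewer observations. The results are also asymptotic, with constants that grow at least exponentially in $|X|$, so they do not replace finite-time bounds such as those of [4]. Obtaining such bounds at the critical sample sizes is a natural next problem.
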